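\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\K{{\mathcal K}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\la{\lambda}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Rad}{Rad}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Lower bounds for Chebyshev greedy algorithms in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the order of the worst-case error of two Chebyshev greedy algorithms
for convex optimization. The result holds for every Schauder basis of every
$q$-smooth Banach space and for every prescribed point of minimum. It implies
that, for each unconditional basis of a $2$-smooth space, the exponent in
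Temlyakov's Lebesgue-type inequality is sharp in all its parameters and his
incoherence assumption is necessary. Under a stronger smoothness assumption
the two algorithms differ. For every unconditional basis of a subspace of
$L_p$, $2<p<\infty$, the algorithm based on function values gives near best
$K$-term approximation in $O(K)$ iterations, while the one based on derivatives
may need order $K^{2-2/p}$ iterations.
\end{abstract}

\section{Introduction}

We ask how far the results of Temlyakov \cite{T13} on sparse minimization of
convex functions can be improved. Let $X$ be a real Banach space and let
$\D=\{\pm g_i\}_{i=1}^\infty$, $\|g_i\|=1$, have dense span in $X$. Write
$\Sigma_K$ for the set of linear combinations of at most $K$ elements of $\D$,
and $\sigma_K(f)$ for the distance from $f$ to $\Sigma_K$. Throughout, $E$ is a
Fr\'echet differentiable convex function with a point of minimum $f_0$ and a
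bounded level set $D:=\{x:E(x)\le E(0)\}$. Its modulus of smoothness is
$$
\rho(E,u):=\frac12\sup_{x\in D,\,\|y\|=1}\big(E(x+uy)+E(x-uy)-2E(x)\big).
$$

Two algorithms are studied in \cite{T13}. Both start from $G_0:=0$. At the $m$th
iteration they select $\varphi_m\in\D$ and take for $G_m$ a minimizer of $E$ on
$\spn\{\varphi_1,\dots,\varphi_m\}$. They differ in the selection rule.

{\bf Weak Chebyshev Greedy Algorithm (WCGA(co))}, with $t\in(0,1]$:
$$
\<-E'(G_{m-1}),\varphi_m\>\ge t\sup_{g\in\D}\<-E'(G_{m-1}),g\>.
$$

{\bf $E$-Greedy Chebyshev Algorithm (EGCA(co))}:
$$
\inf_c E(G_{m-1}+c\varphi_m)=\inf_{c,\,g\in\D}E(G_{m-1}+cg).
$$
A {\it realization} is any sequence of choices allowed by these rules. In
formulas concerning the EGCA(co) we put $t=1$. The assumptions of \cite{T13}
are as follows.

{\bf E1.} $\rho(E,u)\le\gamma u^2$.

{\bf E2.} $E(x)-E(f_0)\ge\beta\|x-f_0\|^2$ for $x\in\Sigma_S$.

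{\bf A.} The element $f=\sum_{i\in T}x_ig_i$ satisfies
$$
\sum_{i\in A}|x_i|\le V|A|^r\Big\|f_A-\sum_{i\in\Lambda}c_ig_i\Big\|,
\qquad f_A:=\sum_{i\in A}x_ig_i,
$$
for all $A\subset T$, all $\Lambda$ disjoint from $A$ with
$|A|+|\Lambda|\le S$, and all $\{c_i\}$.

\begin{Theorem}[\cite{T13}]\label{T0}
Assume {\bf E1} and {\bf E2}. Let $f\in\Sigma_K$ satisfy {\bf A} and
$\|f_0-f\|\le\e$. If $K+m\le S$, then for both algorithms $E(G_m)-E(f_0)$ is at
most
$$
\max\left((E(0)-E(f_0))\exp\Big(-\frac{\beta t^2m}{64\gamma V^2K^{2r}}\Big),\,
\frac{8\gamma^2\e^2}{\beta}\right)+2\gamma\e^2 .
$$
\end{Theorem}

The earlier lower bounds known to us concern particular spaces or specially
built dictionaries. For Euclidean examples, including ones which show that the
condition number is needed, see \cite{Jag}, \cite{FKT} and \cite{AS}. For
$E(x)=\|f_0-x\|^2$, sharp bounds for the WCGA in $\ell_p(\ell_q)$ and in some
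other sequence spaces are proved in \cite{DGHKT}. In our result the space, the
basis and the point $f_0$ are all given in advance, and only $E$ is constructed.

We call $X$ {\it $q$-smooth}, $1<q\le2$, if for some $\Gamma\ge1$
\begin{equation}\label{sm}
\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2\Gamma\|y\|^q,\qquad x,y\in X.
\end{equation}
For instance, $L_p$, $1<p<\infty$, is $\min(p,2)$-smooth. Put $q':=q/(q-1)$. If
$\{g_i\}$ is a Schauder basis with coordinate functionals $g_i^*$, define
$$
\|h\|_1:=\sum_i|g_i^*(h)|,\qquad
\K(f,u):=\inf_{h\in\spn\D}\big(\|f-h\|+u\|h\|_1\big).
$$
Unless stated otherwise, constants depend only on $X$, $q$ and the basis. Here
is our main result.

\begin{Theorem}\label{T1}
Let $\{g_i\}_{i=1}^\infty$ be a normalized Schauder basis of a $q$-smooth space
$X$. There is $c_0>0$ with the following property. Take any $f_0\in X$,
$m\ge1$, $\gamma>0$, $t\in(0,1]$ and
$$
0<\mu\le\K(f_0,t^{-1}m^{-1/q'}),
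$$
and put $\Delta:=c_0\gamma\mu^q$. Then there is a convex function $E$ with
$\rho(E,u)\le\gamma u^q$ and
\begin{equation}\label{growth}
E(f_0)=0,\qquad E(0)=4\Delta,\qquad
E(x)\ge\frac{\Delta}{36}\,\frac{\|x-f_0\|^q}{\|f_0\|^q},\quad x\in X,
\end{equation}
such that $E(G_m)\ge\Delta$ for a realization of the WCGA(co) with parameter
$t$. If $t=1$, this holds for every realization. If $t=1$ and
$\mu\le\sigma_1(f_0)$, it also holds for every realization of the EGCA(co).
\end{Theorem}

The function $E$ depends on $m$, so this is a statement about the worst case at
a given iteration. It matches the upper bound that comes from the argument of
\cite{T15}.

\begin{Corollary}\label{C1}
Let $X$ and $\{g_i\}$ be as in Theorem \ref{T1}, and fix $f_0\in X$. Consider
the supremum of $E(G_m)-E(f_0)$ over all $E$ with point of minimum $f_0$ and
$\rho(E,u)\le\gamma u^q$, and over all realizations. Up to constants independent
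of $f_0,m,\gamma,t$, it equals
\begin{align*}
&\gamma\,\K(f_0,t^{-1}m^{-1/q'})^q&&\text{for the WCGA(co)},\\
&\gamma\min\big(\K(f_0,m^{-1/q'}),\,\sigma_1(f_0)\big)^q&&\text{for the EGCA(co)}.
\end{align*}
\end{Corollary}

We have $\K(f,u)\ge u\|f\|$ for $u\le1$. Hence there is no basis and no point
$f_0\ne0$, however sparse, at which smoothness alone guarantees the WCGA(co) a
rate better than $m^{1-q}$.

Let us return to Theorem \ref{T0}. Suppose that the basis is unconditional with
constant $U$, that is, $\|\sum\alpha_ic_ig_i\|\le U\|\sum c_ig_i\|$ whenever
$|\alpha_i|\le1$. Put
$$
v(K):=\sup\{\|f\|_1:\ f\in\Sigma_K,\ \|f\|=1\}.
$$
Theorem \ref{T0} applies with $r=0$ and $V=Uv(K)$. For $f_0\in\Sigma_K$ it shows
that order $\gamma v(K)^2/(\beta t^2)$ iterations reduce the error by any fixed
factor. This number is always needed.

\begin{Corollary}\label{C2}
Let $\{g_i\}$ be a normalized unconditional basis of a $2$-smooth space. There
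are $c,C>0$ such that the following holds. If $K\ge2$, $\gamma/\beta\ge C$,
$t\in(0,1]$ and
$$
1\le m\le c\,\frac{\gamma\,v(K)^2}{\beta t^2},
$$
then there is a function $E$ with $f_0\in\Sigma_K\setminus\{0\}$, satisfying
{\bf E1} and {\bf E2} for all $S$, such that
$$
E(G_m)-E(f_0)\ge\tfrac14\big(E(0)-E(f_0)\big)
$$
for a realization of the WCGA(co). For $t=1$ this holds for all realizations of
both algorithms.
\end{Corollary}

In particular, suppose that for one ratio $\gamma/\beta\ge C$ either algorithm
has relative error at most $C'\exp(-c'm/K^{2r})$ for all $K$, $m$ and all $E$
satisfying {\bf E1} and {\bf E2} with $f_0\in\Sigma_K$. Then $v(K)=O(K^r)$, so
{\bf A} holds with this $r$. For the Haar basis of $L_p$, $2\le p<\infty$, we
have $v(K)\asymp K^{1/p'}$, and both algorithms need order $K^{2/p'}$ iterations.

Nguyen and Petrova \cite{NP} extended Theorem \ref{T0} in another direction.
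They consider an orthonormal basis of a Hilbert space, a point
$f_0\in\Sigma_K$, and the condition
\begin{equation}\label{np}
\beta\|y\|^s\le E(x+y)-E(x)-\<E'(x),y\>\le\alpha\|y\|^q,
\quad x\in D,\ \|y\|\le1,
\end{equation}
where $1<q\le2\le s$ and $q\ne s$. Their Theorem 4.5 bounds the error of the
WCGA(co) with $t=1$ by a multiple of
\begin{equation}\label{nprate}
K^{\frac{sq}{2(s-q)}}\,m^{-\frac{s(q-1)}{s-q}}.
\end{equation}
Our construction shows that this order is attained whenever (\ref{nprate}) is at
most one.

\begin{Corollary}\label{C3}
In this setting, for every $m\ge K^{q'/2}$ there is $E$ satisfying (\ref{np}),
with $f_0\in\Sigma_K$, for which $E(G_m)-E(f_0)$ is at least (\ref{nprate}). The
constants $\alpha$, $\beta$ and a bound for the diameter of $D$ depend only on
$q$ and $s$.
\end{Corollary}

By Corollary \ref{C2}, a better exponent in Theorem \ref{T0} requires more
information about $E$. We show that such information can help the EGCA(co)
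without helping the WCGA(co). For a finite family $\{y_i\}$ put
$\Rad\{y_i\}:=({\mathbb E}\|\sum\pm y_i\|^2)^{1/2}$, where the average is over
all choices of signs.

{\bf E3.} If $x\in D$ and $\gamma\Rad\{y_i\}^2\le E(x)-E(f_0)$, then
$$
\sum_i\big(E(x+y_i)-E(x)-\<E'(x),y_i\>\big)\le\gamma\Rad\{y_i\}^2 .
$$

{\bf B.} For all $A$, $\Lambda$ and $\{c_i\}$ as in {\bf A},
$$
\Rad\{x_ig_i\}_{i\in A}\le U\Big\|f_A-\sum_{i\in\Lambda}c_ig_i\Big\|.
$$

In a Hilbert space {\bf E1} implies {\bf E3} with $2\gamma$ in place of
$\gamma$. Property {\bf B} is a restricted form of the random unconditional
convergence of \cite{BKPS}. Every unconditional basis has it, whatever the size
of $v(K)$.

\begin{Theorem}\label{T2}
Assume {\bf E2} and {\bf E3} with $\gamma\ge\beta$. Let $f\in\Sigma_K$ satisfy
{\bf B} with $U\ge1$. If $m>2^{12}(\gamma/\beta)U^2K$ and $K+m\le S$, then the
EGCA(co) gives
$$
E(G_m)-E(f_0)\le2\big(E(f)-E(f_0)\big).
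$$
\end{Theorem}

\begin{Corollary}\label{C4}
Let $X$ be a subspace of $L_p$, $2\le p<\infty$, with an unconditional basis of
constant $U$. For every $f_0\in X$ and every $K\ge1$, the EGCA(co) applied to
$E(x)=\|f_0-x\|^2$ gives
$$
\|f_0-G_m\|\le\sqrt2\,\sigma_K(f_0),\qquad m\ge C(p)U^2K.
$$
\end{Corollary}

This covers the $d$-variate tensor product Haar system. For that system and
$p>2$, the bound for the WCGA in \cite{T14} and \cite{DGHKT} is $O(K^{2/p'})$
iterations, and keeping the $K$ largest coefficients loses a factor
$(\ln K)^{(d-1)(1/2-1/p)}$ in the error (see \cite{W}). Corollary \ref{C2} shows
that {\bf E3} cannot be replaced by {\bf E1} in Theorem \ref{T2}. The next
example shows that Corollary \ref{C4} extends neither to the WCGA(co) nor to
$p<2$. Its first part is a variant of an example from \cite{DGHKT}.

\begin{Proposition}\label{P1}
For $1<p<\infty$ there is a subspace of $L_p$ with an unconditional basis which
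has the following property. Let $\e>0$ and $K\ge1$. In each of the cases below
there is $f_0$ with $\sigma_{2K}(f_0)\le2\e$ such that $\|f_0-G_m\|\ge1$ for
$E(x)=\|f_0-x\|^2$:

(i) $p>2$, the WCGA(co) with $t=1$, and $1\le m\le c(p,\e)K^{2/p'}$;

(ii) $p<2$, the EGCA(co), and $1\le m\le\e^pK^{p'/2}$.
\end{Proposition}

\section{Proofs}

The function in Theorem \ref{T1} leads the algorithm along a chain of basis
elements which are useless for approximating $f_0$. Functions that reveal one
coordinate at a time go back to \cite{NY}. For the method of prescribing values
and derivatives at the iterates, see \cite{THG}. The difficulty here is that
(\ref{growth}) keeps all the iterates in a ball of radius $C\|f_0\|$, while
nothing is known about the basis. Lemma \ref{L1} deals with this.

Let $X$ and $\{g_i\}$ be as in Theorem \ref{T1}. Denote by $P_\nu$ the partial
sum operators, and put $C_*:=\sup_i\|g_i^*\|\ge1$ and
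$\|F\|_\D:=\sup_i|F(g_i)|$. For $H(x):=\|x\|^q$, convexity and (\ref{sm}) give
\begin{equation}\label{up}
H(x+y)\le H(x)+\<H'(x),y\>+2\Gamma\|y\|^q .
\end{equation}
Bounding the left side from below by the tangent at $z$ and optimizing in $y$,
we get
\begin{equation}\label{coco}
c\|H'(x)-H'(z)\|^{q'}\le H(x)-H(z)-\<H'(z),x-z\>.
\end{equation}

The space $X$ is superreflexive, so $g_i\to0$ weakly. We use two classical
theorems. By James' theorem \cite{J}, there are $1<s_1\le s_2<\infty$ such that
every normalized block sequence $\{y_k\}$ of the basis satisfies
\begin{equation}\label{james}
c\|\alpha\|_{\ell_{s_2}}\le\Big\|\sum\alpha_ky_k\Big\|
\le C\|\alpha\|_{\ell_{s_1}}.
\end{equation}
The Erd\H os--Rado theorem \cite{ER} concerns an arbitrary function $\chi$ on
the $k$-element subsets of an infinite set of positive integers. It gives an
infinite subset and a set $I\subset\{1,\dots,k\}$ such that, within this subset,
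$\chi(A)=\chi(A')$ if and only if the increasing enumerations of $A$ and $A'$
agree at all positions in $I$.

\begin{Lemma}\label{L1}
There is $C_0$ with the following property. For all $m,\nu\ge1$ there are
distinct basis elements $h_1,\dots,h_m$ with indices greater than $\nu$, a
number $a>0$ and functionals $w_0,\dots,w_m$ such that, with
$x_n:=a(h_1+\dots+h_n)$ and $x_0:=0$:

(a) $w_n$ vanishes on $g_1,\dots,g_\nu$ and on $h_1,\dots,h_n$;

(b) $\|x_n\|\le1$, \ $\|w_n\|\le C_0$, \ $\|w_n\|_\D\le C_0m^{-1/q'}$;

(c) $w_i(x_j)\ge(j-i)/m$ and $\|w_i-w_j\|^{q'}\le C_0(j-i)/m$ for $i<j$.
\end{Lemma}

\begin{proof}
{\it Step 1.} Write $1_A:=\sum_{i\in A}g_i$. As in \cite{BS}, Ramsey's theorem
and a diagonal argument give an infinite set $M$ such that for each $k$ the
limit
$$
\omega(k):=\lim\|1_A\|,\qquad A\subset M,\quad|A|=k,\quad\min A\to\infty,
$$
exists. We have $\omega(0)=0$ and $\omega(1)=1$. The function $\omega$ is
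nondecreasing because $g_i\to0$ weakly. The identity
$(k-1)1_A=\sum_{i\in A}1_{A\setminus\{i\}}$ shows that $\omega(k)/k$ is
nonincreasing. By the lower bound in (\ref{james}) there is an integer $l\le C$
such that $\omega(lk)\ge2\omega(k)$ for all $k$.

{\it Step 2.} Let $F_A$ be the norming functional of $1_A$, and fix $k\ge1$. We
claim that every infinite subset of $M$ contains an infinite set $M'$ such that,
for some $\nu'$,
\begin{equation}\label{flat}
|F_A(g_i)|\le(2\Gamma+2)k^{-1/q'},\qquad A\subset M',\quad|A|=k,\quad i>\nu'.
\end{equation}
Let $\chi(A)$ be the largest $i$ for which the inequality fails, and let
$\chi(A)=0$ if there is none. It is finite since $g_i\to0$ weakly. Take $M'$ and
$I$ from the Erd\H os--Rado theorem. If $I=\emptyset$, then $\chi$ is constant
and the claim holds.

Suppose that $I\ne\emptyset$, and vary the element at one position of $I$. For
any $n$ we obtain, arbitrarily far out in $M'$, a set $A'$ of size $k-1$ and $n$
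sets $A=A'\cup\{j\}$ with distinct nonzero values $\chi(A)$. For each of them put
$y_A:=\pm k^{-1/q}\|1_A\|g_{\chi(A)}$, with the sign for which $F_A(y_A)<0$.
Since $H'(1_A)=q\|1_A\|^{q-1}F_A$, inequality (\ref{up}) gives
$$
H(1_A+y_A)\le\Big(1-\frac{q(2\Gamma+2)-2\Gamma}{k}\Big)H(1_A)
\le\Big(1-\frac{2q}{k}\Big)H(1_A).
$$
By the upper bound in (\ref{james}), the mean of the $n$ vectors $1_A+y_A$
differs from $1_{A'}$ by at most $Ckn^{1/s_1-1}$. Using convexity of $H$ and
passing to the limit, we get $\omega(k-1)^q\le(1-2q/k)\omega(k)^q$. This
contradicts
$$
\omega(k-1)^q\ge(1-1/k)^q\omega(k)^q\ge(1-q/k)\omega(k)^q .
$$

{\it Step 3.} Put $N:=(l+1)m$. Applying Step 2 repeatedly, we find $M'$ and
$\nu'\ge\nu$ such that (\ref{flat}) holds for all $k\le N$. Let $\eta>0$ be
small; it will depend on $m$. For basis elements $h_1,\dots,h_N$ and
$0\le i<s\le N$ write
$$
y_{i,s}:=\frac{h_{i+1}+\dots+h_s}{\omega(m)},\qquad w_{i,s}:=H'(y_{i,s}),
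\qquad\psi(k):=\frac{\omega(k)^q}{\omega(m)^q}.
$$
Choose these elements in the reverse order $h_N,h_{N-1},\dots,h_1$. Take their
indices in $M'$, greater than $\nu'$, and so large and so quickly increasing
that
\begin{equation}\label{choice}
|H(y_{i,s})-\psi(s-i)|\le\eta,\qquad|w_{i,s}(h_k)|\le\eta\quad\text{for }k\le i.
\end{equation}
The second condition can be met because the functionals $w_{i,s}$ with $i\ge k$
are already known when $h_k$ is chosen.

For $0\le i\le m$ put $\bar w_i:=(lm)^{-1}\sum_{s=m+1}^Nw_{i,s}$. Since
$\|y_{i,s}\|\le l+2$, we have $\|\bar w_i\|\le C$. By (\ref{flat}),
$$
|\bar w_i(g_j)|\le\frac Cm\sum_{k=1}^Nk^{-1/q'}\le Cm^{-1/q'},\qquad j>\nu'.
$$
For $0\le i<j\le m$ consider
$$
b_{ij}:=\frac1{lm}\sum_{s=m+1}^N\big(\psi(s-i)-\psi(s-j)\big)
=\frac1{lm}\sum_{k=i}^{j-1}\big(\psi(N-k)-\psi(m-k)\big).
$$
By Step 1, each term of the last sum lies between $1$ and $(l+1)^q$. Thus
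$(j-i)/(lm)\le b_{ij}\le C(j-i)/m$. Note that $y_{i,s}-y_{j,s}=y_{i,j}$.
Convexity of $H$ gives $w_{i,s}(y_{i,j})\ge H(y_{i,s})-H(y_{j,s})$. We also use
(\ref{coco}) with $x=y_{i,s}$ and $z=y_{j,s}$. Averaging both inequalities over
$s$ and using (\ref{choice}), we obtain
$$
\bar w_i(y_{i,j})\ge b_{ij}-2\eta,\qquad
c\|\bar w_i-\bar w_j\|^{q'}\le b_{ij}+(m+2)\eta .
$$
Finally, put $a:=1/(2\omega(m))$ and
$$
w_i:=4l\Big(\bar w_i-\bar w_i\circ P_{\nu'}-\sum_{k=1}^i\bar w_i(h_k)h_k^*\Big).
$$
This functional vanishes on $g_1,\dots,g_{\nu'},h_1,\dots,h_i$ and equals
$4l\bar w_i$ on the other basis elements. In particular,
$w_i(x_j)=2l\bar w_i(y_{i,j})$. The sum over $k$ has norm at most $mC_*\eta$, and
the operators $P_{\nu'}$ are uniformly bounded. Hence (a)--(c) hold for small
$\eta$.
\end{proof}

The next lemma uses the extension formula of Azagra, Le Gruyer and Mudarra
\cite{ALM}. We include the proof because we need to test additional minorants.
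For a continuous affine function $\ell$ we denote by $\ell'$ its linear part.

\begin{Lemma}\label{L2}
Let $\{z_j\}$ and $\{\ell_j\}$ be finite families of points and of continuous
affine functions. For $L>0$ put
$$
Q_j(x):=\ell_j(x)+L\|x-z_j\|^q,\qquad\la:=\max_{u\ge0}(u-Lu^q).
$$
Let $E$ be the greatest convex minorant of $\min_jQ_j$. Then $E$ is Fr\'echet
differentiable and $\rho(E,u)\le\Gamma Lu^q$. A continuous affine function
$\ell$ satisfies $\ell\le E$ provided that
\begin{equation}\label{test}
\ell_j(z_j)-\ell(z_j)\ge\la\|\ell'-\ell_j'\|^{q'}\quad\text{for all }j.
\end{equation}
If (\ref{test}) holds for $\ell=\ell_i$, strictly for $j\ne i$, then
$E(z_i)=\ell_i(z_i)$, $E'(z_i)=\ell_i'$, and $E(x)>\ell_i(x)$ for $x\ne z_i$.
\end{Lemma}

\begin{proof}
The $Q_j$ are bounded below, and they are bounded above on bounded sets. So $E$
is finite and continuous. The value $E(x)$ is the infimum of
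$\sum\alpha_jQ_j(y_j)$ over all convex combinations $x=\sum\alpha_jy_j$.
Shifting all $y_j$ by $\pm y$ and using (\ref{sm}), we get
$$
E(x+y)+E(x-y)-2E(x)\le2\Gamma L\|y\|^q,\qquad x,y\in X.
$$
This gives the bound for $\rho$ and Fr\'echet differentiability.

Since $\max_{u\ge0}(Bu-Lu^q)=\la B^{q'}$ for $B\ge0$, the infimum of $Q_j-\ell$
is the difference of the two sides of (\ref{test}). This proves the second
assertion. Under the last assumption, for $j\ne i$ the function $Q_j-\ell_i$ has
a positive infimum and grows like $L\|x\|^q$. Hence for small $\eta>0$ the
convex function $\ell_i+\eta\|\cdot-z_i\|^q$ lies below every $Q_j$. Therefore
$\ell_i+\eta\|\cdot-z_i\|^q\le E\le Q_i$, which proves the last assertion.
\end{proof}

{\it Proof of Theorem \ref{T1}.} It is enough to treat $\mu=1$ and to construct
$E$ with $\Delta=1$ and $\rho(E,u)\le\Gamma Lu^q$ for some constant $L$. Indeed,
one then applies the construction to $f_0/\mu$ and takes
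$c_0\gamma\mu^qE(x/\mu)$ with $c_0:=1/(\Gamma L)$. Put $\theta:=m^{-1/q'}$,
$R:=\|f_0\|\ge1$ and
$$
C_1:=12+2C_0,\qquad C_2:=3C_1C_*^2,\qquad b:=C_2+2C_0+1.
$$

{\it The data.} The Hahn--Banach theorem for the seminorm $\K(\cdot,\theta/t)$
gives a functional $F_0$ with
$$
F_0(f_0)\ge1,\qquad\|F_0\|\le1,\qquad\|F_0\|_\D\le\theta/t.
$$
Take a large $\nu$, put $h_0:=g_\nu$, and apply Lemma \ref{L1}. Define
$F:=F_0-\sum_{k=0}^mF_0(h_k)h_k^*$. Then $F$ vanishes on $h_0,\dots,h_m$ and
$\|F\|_\D\le\min(1,\theta/t)$. We have $F_0(g_i)\to0$ and $P_\nu f_0\to f_0$. So
for $\nu$ large enough and all $n=0,\dots,m$,
$$
\|F\|\le2,\qquad F(f_0)\ge\frac12,\qquad|w_n(f_0)|\le\frac14,\qquad
|h_n^*(f_0)|\le\frac1{2b}.
$$
With the convention $h_{m+1}^*:=0$, define
\begin{align*}
z_{-1}&:=0,&\ell_{-1}&:=4-12F-bh_0^*,\\
z_n&:=Rh_0+x_n,&\ell_n&:=2-\frac nm-12F-2w_n-b\theta h_{n+1}^*,\quad0\le n\le m,\\
z_*&:=f_0,&\ell_*&:=0.
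\end{align*}
Put $e_j:=\ell_j(z_j)$. Then $e_{-1}=4$ and $e_*=0$. For $0\le n\le m$ the
function $\ell_n$ has the constant value $e_n=2-n/m$ on
$Y_n:=\spn\{h_0,\dots,h_n\}$.

For $i\ne j$ let $\delta_{ij}:=|i-j|/m$ if $i,j\in\{0,\dots,m\}$, and let
$\delta_{ij}:=1$ otherwise. We claim that
\begin{equation}\label{gap}
e_j-\ell_i(z_j)\ge\delta_{ij},\qquad\|\ell_i'-\ell_j'\|^{q'}\le C\delta_{ij}.
\end{equation}
The second inequality follows from Lemma \ref{L1} and $\theta^{q'}=1/m$. The
first is an equality for $0\le j<i\le m$, because $z_j\in Y_i$. For
$0\le i<j\le m$, Lemma \ref{L1}(c) gives the stronger bound
\begin{equation}\label{gap2}
e_j-\ell_i(z_j)=-\delta_{ij}+2w_i(x_j)+b\theta a\ge\delta_{ij}+b\theta a .
\end{equation}
For the remaining cases, note that $\ell_n(0)\le2$ and
$\ell_{-1}(z_n)=4-bR\le0$ for $0\le n\le m$. Moreover, $e_j\ge1$ and
$\ell_j(f_0)\le-1$ for all $j\ne*$.

Let $E$ be given by Lemma \ref{L2}. We have $\la\to0$ as $L\to\infty$. The
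constant $C$ in (\ref{gap}), and those in the two similar estimates below, do
not depend on $L$. Fix $L\ge1$ so large that $\la C<1$ for each of them, and
also that $\|\ell_j'\|u\le(1+Lu^q)/2$ for all $j$ and $u\ge0$. Then $L$ depends
only on $X$, $q$ and the basis. By Lemma \ref{L2},
$$
E(z_j)=e_j,\qquad E'(z_j)=\ell_j',
$$
and $z_n$ is the only minimizer of $E$ on $Y_n$ for $0\le n\le m$.

{\it Growth.} Let $j\ne*$ and $u:=\|x-z_j\|$. Since $\|z_j-f_0\|\le3R$,
$$
\frac{\|x-f_0\|^q}{36R^q}\le\frac{2u^q+18R^q}{36R^q}\le\frac{1+Lu^q}2\le Q_j(x).
$$
The left side is a convex function of $x$, and it is also at most $Q_*(x)$. So
it is at most $E(x)$, which proves (\ref{growth}).

{\it The WCGA(co).} The functional $-E'(0)$ equals $b$ on $h_0$ and is at most
$12$ in absolute value on the other basis elements. For $0\le n<m$ and every
basis element $g\ne h_{n+1}$ we have
\begin{equation}\label{select}
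\<-E'(z_n),h_{n+1}\>\ge(b-2C_0)\theta>C_2\theta,\qquad
|\<E'(z_n),g\>|\le C_1\theta/t.
\end{equation}
Hence the choices $\varphi_{n+1}=h_n$, $G_{n+1}=z_n$ form a realization, and for
$t=1$ they are forced. They give $E(G_m)=e_{m-1}\ge1$.

{\it The EGCA(co).} Now let $t=1$ and $\sigma_1(f_0)\ge1$. We show that the same
choices are forced. Let $g\ne h_0$ be a basis element. There is a functional
$\Phi$ with $\|\Phi\|=1$, $\Phi(g)=0$ and $\Phi(f_0)\ge1$. For
$\ell:=3-5\Phi-13h_0^*$ we have
$$
\ell(0)=3,\qquad\ell(f_0)\le-1,\qquad\ell(z_n)\le3+10R-13R\le0,\quad0\le n\le m.
$$
Thus $e_j-\ell(z_j)\ge1$ and $\|\ell'-\ell_j'\|^{q'}\le C$ for all $j$, so
$\ell\le E$. Therefore $E\ge3$ on $\R g$. Since $E(Rh_0)=2$, the first iteration
selects $\pm h_0$.

Suppose that the algorithm has selected $\pm h_0,\dots,\pm h_n$ and is at $z_n$,
where $0\le n<m$. No step along $h_0,\dots,h_n$ decreases $E$. By $E\le Q_n$ and
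(\ref{select}), the best step along $h_{n+1}$ decreases $E$ by more than
$\la(C_2\theta)^{q'}$. For any other basis element $g$ put
$\tau:=\<-E'(z_n),g\>$, so that $|\tau|\le C_1\theta$, and define
$$
\phi:=\tau g^*+2C_1C_*\theta\,(h_0^*-R),\qquad
\ell:=\ell_n+\phi-\la(C_2\theta)^{q'}.
$$
Then $\|\phi'\|\le C_2\theta$ and $\phi(z_n)=0$, so (\ref{test}) holds for
$j=n$. Next, $\phi(z_j)\le0$ for $-1\le j<n$, and
$\phi(z_j)\le C_1\theta a\le b\theta a$ for $n<j\le m$. Also
$$
\phi(f_0)\le C_1C_*\theta R+2C_1C_*\theta(R/2-R)=0.
$$
By (\ref{gap}) and (\ref{gap2}), for all $j\ne n$ we get
$e_j-\ell(z_j)\ge\delta_{nj}$ and $\|\ell'-\ell_j'\|^{q'}\le C\delta_{nj}$.
Hence $\ell\le E$. On the line $z_n+\R g$ the function $\ell$ has the constant
value $e_n-\la(C_2\theta)^{q'}$. So $g$ is worse than $h_{n+1}$, and the
algorithm selects $\pm h_{n+1}$. Theorem \ref{T1} is proved. \qed

\medskip
{\it Proof of Corollary \ref{C1}.} The lower bounds follow from Theorem \ref{T1}
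with the largest permitted $\mu$. For the upper bounds we recall the argument of
\cite{T15}. Convexity gives
\begin{equation}\label{desc}
E(x+y)\le E(x)+\<E'(x),y\>+2\gamma\|y\|^q,\qquad x\in D.
\end{equation}
Take $h\in\spn\D$, put $B:=\|h\|_1$ and $a_n:=E(G_n)-E(h)$, and suppose that
$a_m>0$. Since $\<E'(G_n),G_n\>=0$, we have
$a_n\le\<-E'(G_n),h\>\le B\|E'(G_n)\|_\D$. For both algorithms (\ref{desc}) now
gives
$$
a_n-a_{n+1}\ge c\gamma^{1-q'}(ta_n/B)^{q'},\qquad n<m.
$$
Hence $a_{n+1}^{1-q'}-a_n^{1-q'}\ge c\gamma^{1-q'}(t/B)^{q'}$, and so
$a_m\le C\gamma(Bt^{-1}m^{-1/q'})^q$. This bound is trivial if $a_m\le0$. Add
the inequality $E(h)-E(f_0)\le2\gamma\|f_0-h\|^q$ and minimize over $h$. For the
EGCA(co), (\ref{desc}) at $x=f_0$ also gives
$E(G_1)-E(f_0)\le2\gamma\sigma_1(f_0)^q$. \qed

\medskip
{\it Proof of Corollary \ref{C2}.} Write $v:=v(K)$. There is $f_0\in\Sigma_K$
with
$$
\|f_0\|=1,\qquad\|f_0\|_1\ge\frac v{4U},\qquad\sigma_1(f_0)\ge\frac1{4U}.
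$$
If $v<4U$, take $(g_1+g_2)/\|g_1+g_2\|$. If $v\ge4U$, take a unit vector in
$\Sigma_K$ with $\|f_0\|_1\ge v/2$, and use the inequality
$\|f_0\|_1\le U+Uv\|f_0-cg\|$, valid for all $g\in\D$ and $c\in\R$.

Projecting onto the support of $f_0$, we get
$\|f_0\|_1\le\|h\|_1+Uv\|f_0-h\|$ for every $h\in\spn\D$. Therefore
\begin{equation}\label{klow}
\K(f_0,u)\ge\min\big(u,(Uv)^{-1}\big)\|f_0\|_1\ge(4U)^{-1}\min(uv,U^{-1}).
\end{equation}
Put $\mu:=6(\beta/(c_0\gamma))^{1/2}$. For suitable $c$ and $C$ our assumptions
give $\mu\le(4U^2)^{-1}$ and $\mu\le v/(4Ut\sqrt m)$. So Theorem \ref{T1}
applies with $q=2$ and this $\mu$, and (\ref{growth}) gives {\bf E2}. \qed

\medskip
{\it Proof of Corollary \ref{C3}.} A Hilbert space satisfies (\ref{sm}) with
$\Gamma=1$. Put $R:=m^{1/q'}K^{-1/2}\ge1$ and $f_0:=RK^{-1/2}(g_1+\dots+g_K)$.
The first inequality in (\ref{klow}), with $U=1$ and $v=\sqrt K$, gives
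$\K(f_0,m^{-1/q'})\ge1$. Take $z_j$ and $\ell_j$ from the proof of Theorem
\ref{T1}. Here $a\le m^{-1/2}$, so $\|z_i-z_j\|^2\le9R^2\delta_{ij}$.

Let $\Theta(x):=\eta R^{-s}\|x-f_0\|^s$, and let $T_j$ be its tangent affine
function at $z_j$. On the ball $\|x-f_0\|\le3R$ we have
$\|\Theta''\|\le C\eta R^{-2}$. Hence
$$
\Theta(z_j)-T_i(z_j)\le C\eta\delta_{ij},\qquad
\|T_i'-T_j'\|\le C\eta\delta_{ij}^{1/2}\le C\eta\delta_{ij}^{1/q'}.
$$
For small $\eta=\eta(q,s)$ the functions $\ell_j-T_j$ therefore satisfy
(\ref{gap}) with $\delta_{ij}/2$ in place of $\delta_{ij}$ and a larger $C$.
Apply Lemma \ref{L2} to them with large $L=L(q,s)$, and call the result
$\tilde E$. Then $\tilde E\ge0$. The function $E:=\tilde E+\Theta$ is strictly
convex and has value $e_j$ and derivative $\ell_j'$ at $z_j$. So the WCGA(co)
makes the same choices as before, and $E(G_m)\ge1$.

Put $\mu:=R^{-s/(s-q)}\le1$ and pass to
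$$
\mu^qE(x/\mu)=\mu^q\tilde E(x/\mu)+\eta\|x-\mu f_0\|^s .
$$
Its level set lies in the ball $\eta\|x-\mu f_0\|^s\le4$. The first term is
convex and has modulus of smoothness at most $Lu^q$ on the whole space. The
second term satisfies both inequalities of (\ref{np}) on that ball, with
constants depending only on $q$ and $s$. The error after $m$ iterations is at
least $\mu^q$, which equals (\ref{nprate}). \qed

\medskip
We turn to the upper bound for the EGCA(co). We compare the sum of the gains of
individual elements with their joint gain, as is done in the Euclidean case in
\cite{DK}. Splitting the support according to scale goes back to \cite{Z} (see
also \cite{T14}).

\medskip
{\it Proof of Theorem \ref{T2}.} Assume $E(f_0)=0$ and put
$\kappa:=\gamma U^2/\beta\ge1$. Let $f=\sum_{i\in T}x_ig_i$ with $|T|\le K$, and
let $a_n:=E(G_n)$. Suppose that $a_m>2E(f)$. We show that $m\le2^{12}\kappa K$.

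Say that $n\in\{0,\dots,m-1\}$ has level $j\in{\mathbb Z}$ if
$4^{-j-1}<a_n\le4^{-j}$. For $i\in T$ let $n(i)$ be the largest $n\le m-1$ such
that $\pm g_i$ is not selected in the first $n$ iterations. Let $B_l$ be the set
of $i\in T$ for which $n(i)$ has level $l$, and put
$R_l:=\Rad\{x_ig_i\}_{i\in B_l}$. Suppose that $B_l\ne\emptyset$ and that $n$ is
the first index of level $l$. Then no element with index in $B_l$ is used in
$G_n$. So {\bf B} and {\bf E2} give
$$
R_l\le U\|f-G_n\|\le2U(a_n/\beta)^{1/2},\qquad\text{whence}\qquad
\gamma R_l^2\le4\kappa\,4^{-l}.
$$

Now fix any $n$ of level $j$, and write $F:=-E'(G_n)$ and $d_n:=a_n-a_{n+1}$.
The functional $F$ vanishes on the selected elements. These include all $g_i$
with $i\in B_l$, $l<j$. By convexity,
\begin{equation}\label{joint}
4^{-j}/8\le a_n-E(f)\le\<F,f-G_n\>=\sum_{l\ge j}\<F,f_{B_l}\>.
\end{equation}
The selection rule gives $d_n\ge E(G_n)-E(G_n+cg_i)$ for all $i$ and $c$. For
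$i\in B_l$ take $c=\la_lx_i$, where $\la_l:=2^{l-j}/(128\kappa)$. Since
$\gamma\la_l^2R_l^2\le4^{-j-1}<a_n$, we may sum over $B_l$ and apply {\bf E3}.
This gives
$$
\<F,f_{B_l}\>\le\frac{|B_l|d_n}{\la_l}+\gamma\la_lR_l^2
\le128\kappa\,2^{j-l}|B_l|d_n+\frac{2^{-j-l}}{32}.
$$
Substituting in (\ref{joint}), we obtain
$$
4^{-j}\le2^{11}\kappa\,d_n\sum_{l\ge j}2^{j-l}|B_l|.
$$
The sum of $d_n$ over all $n$ of level $j$ is at most $4^{-j}$. Hence there are
at most $2^{11}\kappa\sum_{l\ge j}2^{j-l}|B_l|$ such $n$. Summation over $j$
gives $m\le2^{12}\kappa K$. \qed

\medskip
{\it Proof of Corollary \ref{C4}.} Assumption {\bf E2} holds with $\beta=1$, and
{\bf B} holds for all $f\in\Sigma_K$ and all $S$. It remains to check {\bf E3}.
It is trivial at $x=f_0$, so by homogeneity we may assume that $h:=f_0-x$ has
norm one. Taylor's formula gives, pointwise,
$$
|h-y|^p\le|h|^p-p|h|^{p-2}hy+C(p)\big(|h|^{p-2}y^2+|y|^p\big).
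$$
We also have $\|h-y\|^2\le1+\frac2p(\|h-y\|^p-1)$. With $Z:=(\sum y_i^2)^{1/2}$,
the sum in {\bf E3} is therefore at most
$$
C(p)\int\big(|h|^{p-2}Z^2+Z^p\big)\le C(p)\big(\|Z\|_p^2+\|Z\|_p^p\big).
$$
By Minkowski's inequality,
$\|Z\|_p^2=\big\|{\mathbb E}|\sum\pm y_i|^2\big\|_{p/2}\le\Rad\{y_i\}^2$. So
{\bf E3} holds with $\gamma=\max(1,2C(p))$. Apply Theorem \ref{T2} and take the
infimum over $f\in\Sigma_K$. \qed

\medskip
{\it Proof of Proposition \ref{P1}.} The space
$\ell_2\oplus_p\ell_2\oplus_p\ell_p$ is isometric to a subspace of $L_p$. Let
$u_i$ denote the unit coordinate vectors. The elements
$g_i^\pm:=2^{-1/p}(u_i,\pm u_i,0)$ and $(0,0,u_i)$ form a normalized
unconditional basis. Neither algorithm changes if we replace $E$ by
$\|f_0-x\|^p$, and we do so.

(i) Take $f_0:=(y,y,z)$ with $y:=\e(2m)^{-1/2}\sum_{i\le2m}u_i$ and
$z:=K^{-1/p}\sum_{i\le K}u_i$. Then $\sigma_K(f_0)\le2\e$. Suppose that fewer
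than $m$ elements have been selected, all of the form $g_i^+$. The residual is
$(y',y',z)$, where $y'$ is $y$ with the selected coordinates deleted, and
$\|y'\|\ge\e/\sqrt2$. The derivative along an unselected $g_i^+$, $i\le2m$, has
absolute value at least $c(p)\e^{p-1}m^{-1/2}$. Along every other basis element
it has absolute value at most $pK^{-1/p'}$. So for $m\le c(p,\e)K^{2/p'}$ only
elements $g_i^+$ are selected, and $\|f_0-G_m\|\ge\|z\|=1$.

(ii) Take $f_0:=(y,0,z)$ with $y:=K^{-1/2}\sum_{i\le K}u_i$ and
$z:=\e m^{-1/p}\sum_{i\le m}u_i$. Then $\sigma_{2K}(f_0)\le\e$. For all $c$ and
$i$,
$$
\|y-cu_i\|^p+|c|^p\ge1-pK^{-1/2}|c|+|c|^p\ge1-(p-1)K^{-p'/2}.
$$
As long as no $g_i^\pm$ has been selected, a step along one of them therefore
gains at most $(p-1)K^{-p'/2}<\e^p/m$. Deleting a nonzero coordinate of $z$
gains $\e^p/m$. So the first $m$ iterations are spent on $z$, and
$\|f_0-G_m\|=1$. \qed

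\begin{thebibliography}{99}

\bibitem{AS} K. Axiotis and M. Sviridenko, Sparse convex optimization via
adaptively regularized hard thresholding, arXiv:2006.14571.

\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for
$C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of $1$-jets in Hilbert and
superreflexive spaces, J. Funct. Anal. 274 (2018).

\bibitem{BKPS} P. Billard, S. Kwapie\'n, A. Pe{\l}czy\'nski and Ch. Samuel,
Biorthogonal systems of random unconditional convergence in Banach spaces,
Texas Functional Analysis Seminar 1985--1986, Longhorn Notes.

\bibitem{BS} A. Brunel and L. Sucheston, On $B$-convex Banach spaces,
Math. Systems Theory 7 (1974).

\bibitem{DK} A. Das and D. Kempe, Submodular meets spectral: greedy algorithms
for subset selection, sparse approximation and dictionary selection,
Proc. ICML, 2011.

\bibitem{DGHKT} S. Dilworth, G. Garrig\'os, E. Hern\'andez, D. Kutzarova and
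V. Temlyakov, Lebesgue-type inequalities in greedy approximation,
arXiv:1909.13536.

\bibitem{ER} P. Erd\H os and R. Rado, A combinatorial theorem,
J. London Math. Soc. 25 (1950).

\bibitem{FKT} D. Foster, H. Karloff and J. Thaler, Variable selection is hard,
arXiv:1412.4832.

\bibitem{Jag} M. Jaggi, Convex optimization without projection steps,
arXiv:1108.1170.

\bibitem{J} R.C. James, Super-reflexive spaces with bases,
Pacific J. Math. 41 (1972).

\bibitem{NY} A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method
Efficiency in Optimization, Wiley, 1983.

\bibitem{NP} H. Nguyen and G. Petrova, Greedy strategies for convex
optimization, arXiv:1401.1754.

\bibitem{THG} A. Taylor, J. Hendrickx and F. Glineur, Smooth strongly convex
interpolation and exact worst-case performance of first-order methods,
Math. Program. 161 (2017).

\bibitem{T15} V.N. Temlyakov, Greedy approximation in convex optimization,
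arXiv:1206.0392.

\bibitem{T13} V.N. Temlyakov, Chebushev Greedy Algorithm in convex
optimization, arXiv:1312.1244.

\bibitem{T14} V.N. Temlyakov, Sparse approximation and recovery by greedy
algorithms in Banach spaces, Forum Math. Sigma 2 (2014).

\bibitem{W} P. Wojtaszczyk, Greedy algorithm for general biorthogonal systems,
J. Approx. Theory 107 (2000).

\bibitem{Z} T. Zhang, Sparse recovery with orthogonal matching pursuit under
RIP, arXiv:1005.2249.

\end{thebibliography}
\end{document}
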